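\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry,natbib,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\lo}{\underline s}
\newcommand{\hi}{\bar s}

\title{Equilibrium Uniqueness in Smooth Symmetric Scoring Auctions without Single Crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a first-score auction makes a single prediction when sellers' types cannot be ordered. Any number of sellers draw bounded cost functions i.i.d.\ from a distribution of any dimension, face a reserve score, and do not bid at a loss. I show that the winning-score distribution and payoffs are unique among all equilibria, including mixed and asymmetric ones, under two conditions. The scoring rule must be smooth, and either the weakest types must have positive mass (as under a binding reserve) or marginal profits must be equicontinuous. No single-crossing condition is used. Uniqueness can fail if smoothness is weakened to H\"older marginal profits of any exponent below one, if the second condition is dropped, or if two sellers draw from different distributions. When the theorem applies, sellers who approximately best respond using coarse private information approximately reproduce the common prior winning probabilities.
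\end{abstract}

\section{Introduction}

What should a seller expect his rivals to bid? Market research can tell him how costs are distributed in his industry. To turn this into a forecast of bids he needs an equilibrium, and if the auction has several, no amount of research on costs will tell him which one is being played. Uniqueness is therefore basic to any account of how firms prepare for an auction that is rarely held.

\citet{feffer} gives such an account for first-score auctions, in which sellers bid a price and a quality and the best-scoring contract is carried out. He finds the scoring rules under which finitely many moments of the type distribution determine equilibrium bids, by reducing that question to one about the equilibrium of the common prior game. To have a unique symmetric equilibrium to work with, he takes two-dimensional types and imposes a single-crossing condition.

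The difficulty in doing without such a condition is specific to multidimensional types. Unless the scoring rule is quasilinear, one seller can be more eager than another to raise a low score and less eager to raise a high one. A seller can be indifferent between two distant scores and strictly prefer both to everything in between. Small changes in beliefs then make bids jump, and the ranking of types is itself an equilibrium object. The classical uniqueness proofs begin from a differential equation for inverse bid functions, and here there are no inverse bid functions.

\textbf{Results.} Theorem \ref{thm:unique} establishes uniqueness with no order on types. It allows any number of sellers with i.i.d.\ types, any compact set of qualities, and cost functions that need not be convex, differentiable or finitely parametrized. It requires a reserve score, which may be very low, a smooth scoring rule, and a condition at the bottom of the market that any binding reserve satisfies. Among all equilibria in which nobody bids at a loss, winning probabilities and the payoff of every type are the same. The proof uses only a seller's profit as a function of his score, so the result is equally a theorem about first-price auctions in which a bidder's entire utility function is private.

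Theorem \ref{thm:sharp} shows that the hypotheses matter. Uniformly Lipschitz marginal profits guarantee uniqueness, but H\"older marginal profits do not, for any exponent below one. Without the condition at the bottom, the price-quality ratio rule can have two equilibria. The same rule can have two equilibria with two asymmetric sellers, convex costs and a binding reserve.

Theorem \ref{thm:robust} returns to beliefs. Under the hypotheses of Theorem \ref{thm:unique}, every approximate equilibrium of a nearby auction has winning probabilities close to the exact ones. As a result, finitely many moments identify an approximately optimal bid, whether or not the scoring rule passes Feffer's test for exact play.

\textbf{Related literature.} \citet{che} solves quasilinear scoring auctions with one-dimensional types, and \citet{ac} reduce multidimensional types to a one-dimensional pseudotype under quasilinear rules. The closest work on other rules is \citet{hhnt}, who characterize a symmetric monotone equilibrium with multidimensional signals. \citet{feffer} adapts his regularity conditions from them. I impose no sorting condition and do not restrict attention to symmetric, pure or monotone strategies.

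The paper also belongs to the literature on uniqueness in first-price auctions, including \citet{mr}, \citet{lebrun} and \citet{mcadams}. These papers allow asymmetry or affiliation, but their types are one-dimensional and their preferences satisfy single crossing. \citet{ch} rule out asymmetric equilibria in symmetric auctions with one-dimensional quasilinear types. \citet{cg} allow arbitrary types and compare revenue across formats. I know of no earlier uniqueness theorem for types of that generality. \citet{kotowski} finds discontinuous strategies and multiple symmetric equilibria in a model with interdependent values and private budget constraints, which falls outside my assumptions.

Two of my tools are borrowed. Comparing demand on the set where one price vector exceeds a multiple of another is the gross substitutes argument of \citet{abh}; see also \citet{bgh}. Here winning probabilities play the role of prices. Existence in private value auctions is known in great generality \citep{js}, and my limit argument follows \citet{jssz} in passing the tie-breaking rule to the limit along with the strategies. The main new step is Lemma \ref{lem:touch}, an analogue of the strong maximum principle for equilibrium score distributions.

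\section{Model}\label{sec:model}

\subsection{The Designer}
A buyer chooses a scoring rule $\Phi(p,q)$ over prices $p$ and qualities $q$ in a compact set $Q$. Let $P(s,q)$ be the price at which quality $q$ scores $s$. Each seller proposes a contract or abstains. The buyer carries out a contract with the highest score, provided it meets her reserve. I normalize scores so that the reserve is $0$ and no seller can profit at score $1$.\footnote{The reserve need not bind. Some lower bound on scores is natural, since even complete-information price competition has additional equilibria when prices are unbounded \citep{kw}.} Ties are broken by an arbitrary rule.

I call the scoring rule \textbf{smooth} if $P$, $P_s$ and $P_{ss}$ are continuous on $[0,1]\times Q$ and $P_s<0$. Up to the normalization of scores, this includes quasilinear rules $\phi(q)-p$ with $\phi$ continuous, quality discount rules $-p(\bar Q-q)$ with $\bar Q>\max Q$, and the price-quality ratio (PQR) rule $-p/q$ with $\min Q>0$.

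\subsection{Participants}
There are $N\ge 2$ sellers whose types are drawn i.i.d.\ from a distribution $g$. A losing seller gets zero. A seller of type $\theta$, with cost function $c(\cdot,\theta)$, who wins with score $s$ gets
\[u(s,\theta)=\max_{q\in Q}\ \{P(s,q)-c(q,\theta)\}.\]
Only this profit function matters for the choice of a score. I therefore take it as the primitive and regard $g$ as a Borel distribution on $C[0,1]$ with the supremum norm.

\begin{assumption}[Regularity]\label{as:reg}
There is a constant $L\ge1$ such that, for every type $\theta$:
\begin{enumerate}[(a)]
\item $-L\le u(1,\theta)\le 0$, and $(y-x)/L\le u(x,\theta)-u(y,\theta)\le L(y-x)$ whenever $x<y$;
\item $u(s,\theta)+Ls^2/2$ is convex in $s$.
\end{enumerate}
\end{assumption}

Bounds on slopes and lower bounds on curvature survive maximization over $q$. So Assumption \ref{as:reg} holds for every smooth scoring rule and every uniformly bounded family of lower semicontinuous cost functions. It says nothing about how different types compare.

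Let $\beta(\theta)$ be the \textbf{break-even score}, the zero of $u(\cdot,\theta)$, with $\beta(\theta)=0$ if $u(0,\theta)<0$. Define
\[\lo=\operatorname{ess\,inf}\beta,\qquad \alpha=\Prob(\beta=\lo).\]
A type is \textbf{active} if $\beta(\theta)>\lo$ and \textbf{inactive} otherwise.

\begin{assumption}[Bottom of the market]\label{as:bottom}
At least one of the following holds:
\begin{enumerate}[(a)]
\item $\alpha>0$;
\item the marginal profits $u_s(\cdot,\theta)$ exist and form an equicontinuous family.
\end{enumerate}
\end{assumption}

Part (a) holds if the reserve excludes a positive mass of types, however small, or if there are finitely many types. Under a smooth rule, part (b) follows from the envelope theorem if types lie in a compact set, costs are jointly continuous, and each type has a unique best quality at each score.

\subsection{Solution Concept}
\begin{definition}
An \textbf{equilibrium} is a Bayes-Nash equilibrium, possibly mixed and asymmetric, in which no seller bids at a loss, that is, at a score with $u(s,\theta)<0$.
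\end{definition}

Given a strategy profile, let $S_i$ be seller $i$'s score and let $H_i(s)$ be the probability that he abstains or bids at most $s$. Write
\[W_i(s)=\prod_{j\ne i}H_j(s),\qquad V_i(\theta)=\max_{s\in[0,1]}W_i(s)\max\{u(s,\theta),0\}.\]
Thus $W_i$ is the probability of winning when ties are won, and $V_i$ is the most that a type can hope to earn. A score is \textbf{optimal} for $\theta$ if $W_i(s)u(s,\theta)=V_i(\theta)$.

\section{Uniqueness}\label{sec:unique}

The main result is the following.

\begin{theorem}\label{thm:unique}
Under Assumptions \ref{as:reg} and \ref{as:bottom}, an equilibrium exists. There is a distribution function $H_g$, equal to zero below $\lo$, such that in every equilibrium, under every tie-breaking rule and for every seller $i$,
\[H_i=H_g\ \text{ on }[\lo,1]\qquad\text{and}\qquad W_i=W_g:=H_g^{N-1}\ \text{ on }[0,1].\]
In particular, all equilibria have the same distribution of the winning score and the same interim payoffs.
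\end{theorem}

The remaining freedom concerns only how indifferent types divide among their optimal actions. A private fixed cost, as in \citet{feffer}, removes this freedom from the scores of active types.

\begin{corollary}\label{cor:pure}
Suppose in addition that $\theta=(\omega,f)$ and $u(s,\theta)=\pi(s,\omega)-f$, where $f$ is atomless conditional on $\omega$. Then almost every active type bids one deterministic score, which is the same in every equilibrium.
\end{corollary}

Section \ref{sub:sym} compares two sellers within an equilibrium, and Section \ref{sub:two} compares two equilibria. Section \ref{sub:sharp} gives the counterexamples. Proofs are in the appendix.

\subsection{Comparing Sellers}\label{sub:sym}

Both comparisons use one accounting identity. Let $\nu_F$ and $\nu_G$ be probability measures on $[\lo,1]$ whose distribution functions $F$ and $G$ are continuous on that interval. (Atoms at $\lo$ are allowed.) For $\lambda>1$,
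\begin{equation}\label{eq:level}
\nu_F(T)=\lambda\,\nu_G(T),\qquad\text{where } T=\{s\in[\lo,1]:F(s)>\lambda G(s)\}.
\end{equation}
Indeed, each component of $T$ is either an interval $(a,b)$ with $F=\lambda G$ at both ends or an interval $[\lo,b)$ with $F(b)=\lambda G(b)$.

Take $F=H_i$ and $G=H_j$. By \eqref{eq:level}, seller $i$ bids in $T$ more often than seller $j$. But $H_i/H_j=W_j/W_i$, so $T$ consists of the scores that are relatively most attractive to $j$. Any type who bids there as seller $i$ would also do so as seller $j$. These two facts are compatible only if $T$ is empty, which gives the following.

\begin{proposition}\label{prop:sym}
Under Assumption \ref{as:reg}(a), an equilibrium exists. In every equilibrium, each $W_i$ vanishes on $[0,\lo)$, and the $H_i$ coincide on $[\lo,1]$ with a continuous function $H$ satisfying $H(\lo)=\alpha$.
\end{proposition}

I can now describe an equilibrium by $H$, and write $W=H^{N-1}$ on $[\lo,1]$, $V=V_i$ and $\hi=\min\{s\ge\lo:H(s)=1\}$. If $\alpha=1$ there is nothing more to prove, so suppose $\alpha<1$.

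\subsection{Comparing Equilibria}\label{sub:two}

Throughout this subsection Assumption \ref{as:reg} holds. The first lemma bounds what a seller loses by moving away from his optimal score, using one finite measure for all types.

\begin{lemma}\label{lem:reg}
Let $H$ be an equilibrium and let $a_0\in(\lo,\hi)$.
\begin{enumerate}[(a)]
\item $H$ is Lipschitz on $[a_0,\hi]$, and there is $h>0$ with $H(y)-H(x)\ge h(y-x)$ for $a_0\le x<y\le\hi$.
\item There is a finite measure $\kappa$ on $(a_0,\hi)$ with the following property. If $y\in(a_0,\hi)$ is optimal for an active type $\theta$ and $x\in[a_0,\hi]$, then
\[W(x)u(x,\theta)\ge V(\theta)\bigl(1-|x-y|\,\kappa(J)\bigr),\]
where $J$ is the interval between $x$ and $y$, including $y$ and excluding $x$.
\end{enumerate}
\end{lemma}

Take two equilibria $H$ and $\hat H$, and put $R=W/\hat W$ on $(\lo,1]$. Draw one type $\theta$ from $g$ and let $S$ and $\hat S$ be the scores he bids, as seller $1$, in the two equilibria. Each score was available in the other equilibrium. Hence, almost surely for active types,
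\begin{equation}\label{eq:rp}
R(\hat S)\le \frac{V(\theta)}{\hat V(\theta)}\le R(S).
\end{equation}
Sellers move toward higher values of $R$. This time the movement is consistent with \eqref{eq:level}, which instead limits how many sellers move.

\begin{lemma}\label{lem:cross}
For every $\lambda>1$, the probability that $\theta$ is active and $R(\hat S)\le\lambda<R(S)$ is at most $\lambda-1$.
\end{lemma}

When $\lambda$ is near one, very few sellers cross the level $\lambda$. So even a short interval on which $R>\lambda$ contains the bid of a seller who did not cross, and by \eqref{eq:rp} his payoff ratio $V/\hat V$ exceeds $\lambda$. Then $R$ cannot be much lower at nearby scores, or he would have preferred one of them in the equilibrium $\hat H$. Repeating this along a chain of short intervals, the errors add up to a multiple of $\kappa$, and $R$ can never descend to one.

\begin{lemma}\label{lem:touch}
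Suppose $a\in(\lo,\hi]$ and $R(a)=1$. Then $R$ does not exceed $1$ throughout any nonempty interval $(a,b]$ or $[b,a)$ contained in $(\lo,\hi)$.
\end{lemma}

Two distinct equilibria therefore cannot cross. The next result shows that their ratio cannot approach one at the bottom either.

\begin{proposition}\label{prop:gap}
If $H(s)>\hat H(s)$ for some $s\in[\lo,1]$, then there is $\rho>1$ such that $R\ge\rho$ on $(\lo,\hi]$ and $V\ge\rho\hat V$ for almost every type.
\end{proposition}

If $\alpha>0$, then $R(s)\to1$ as $s\downarrow\lo$, and Theorem \ref{thm:unique} follows at once. If $\alpha=0$, Assumption \ref{as:bottom}(b) makes profits nearly linear close to $\lo$. I show in the appendix that uniformly higher payoffs would then require scores to rise faster from $\lo$ under $H$ than under $\hat H$, which contradicts $H>\hat H$.

\subsection{Limits of Uniqueness}\label{sub:sharp}

\begin{theorem}\label{thm:sharp}
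In each of the following classes there is a two-seller auction that has two equilibria with different distributions of the winning score.
\begin{enumerate}[(a)]
\item For any given $\tau\in(0,1)$: auctions with i.i.d.\ types that satisfy Assumption \ref{as:reg}(a) and both parts of Assumption \ref{as:bottom}, and whose marginal profits are uniformly H\"older with exponent $\tau$.
\item PQR auctions with i.i.d.\ types and two quality levels that satisfy Assumption \ref{as:reg}.
\item PQR auctions with convex costs and independent types drawn from two different distributions, each of which has three types and satisfies Assumption \ref{as:reg} and both parts of Assumption \ref{as:bottom}.
\end{enumerate}
\end{theorem}

Uniformly Lipschitz marginal profits imply Assumptions \ref{as:reg}(b) and \ref{as:bottom}(b). Part (a) thus shows that exponent one is the exact threshold on the H\"older scale. Part (c) contrasts with the one-dimensional theory, in which two asymmetric bidders with log-supermodular preferences and positive mass at the bottom have a unique equilibrium \citep{mr}.

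The example for part (b) is short enough to give here. Let $\Phi=3-p/q$ with reserve $0$, and let $Q=\{1/4,1\}$. The type $t$ is uniform on $[0,1]$, with costs $c(1/4,t)=(3-2t)/4$ and $c(1,t)=3-t$. On the score range $[0,2]$, which can be rescaled to $[0,1]$,
\[u(s,t)=\max\{(2t-s)/4,\ t-s\}.\]
The function $s\,u(s,t)$ attains its maximum $t^2/4$ at both $s=t$ and $s=t/2$. If the opponent bids his type, then $W(s)=\min\{s,1\}$ and bidding $t$ is optimal. If he bids half his type, then $W(s)=\min\{2s,1\}$ and bidding $t/2$ is optimal. The buyer receives low quality in the first equilibrium. In the second she receives high quality, and every seller earns twice as much.

\section{Coarse Beliefs}\label{sec:coarse}

Suppose now that sellers do not know $g$. Each bids on the basis of his type and of private research, such as moments or samples, and these observations are independent across sellers given $g$. At the true $g$, their behavior is a profile of mixed strategies. The profile may well be asymmetric, because sellers can do different research. This is one reason it matters that Theorem \ref{thm:unique} covers all equilibria.

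\begin{definition}
A strategy profile is an \textbf{$\ep$-equilibrium} if no seller bids at a loss and each seller $i$ has expected profit at least $\E V_i(\theta_i)-\ep$.
\end{definition}

Fix $N$, $L$, a number $\alpha_0>0$ and a modulus of continuity. Let $\mathcal G$ be the set of distributions that satisfy Assumption \ref{as:reg} and have either $\alpha\ge\alpha_0$ or marginal profits with that modulus. Extend winning probabilities by $0$ below score $0$ and by $1$ above score $1$.

\begin{theorem}\label{thm:robust}
For every $\eta>0$ there is $\ep>0$ with the following property. Let $g\in\mathcal G$, and let the sellers' types be drawn independently from distributions $g_1,\dots,g_N$ that satisfy Assumption \ref{as:reg}(a) and are within Prokhorov distance $\ep$ of $g$. Then in every $\ep$-equilibrium,
\[W_g(s-\eta)-\eta\le W_i(s)\le W_g(s+\eta)+\eta\qquad\text{for all $i$ and $s$.}\]
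\end{theorem}

Thus the buyer can forecast scores without knowing what her sellers have learned, provided they have learned enough to bid nearly optimally. The sellers in turn need only coarse information. As in \citet{feffer}, a \textbf{moment} is the mean under $g$ of a bounded measurable function of the type.

\begin{corollary}\label{cor:moments}
For every $\eta>0$ there is a finite list of moments with the following property. For each type and each realization of the moments, there is an action that earns within $\eta$ of that type's best-response payoff against every equilibrium of every $g\in\mathcal G$ consistent with the realization.
\end{corollary}

\section{Discussion}

\textbf{Other first-price auctions.} Reading $s$ as a payment, Theorem \ref{thm:unique} applies to any first-price auction with i.i.d.\ private preferences that satisfy Assumptions \ref{as:reg} and \ref{as:bottom}, once the utility of losing is normalized to zero. Bidders may differ at once in their values, risk attitudes, wealth and financing costs. Given Assumption \ref{as:reg}(a), a uniform bound on the second derivative of utility in the bid is enough. Hard budget constraints are not covered.

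\textbf{Exact and approximate play.} Corollary \ref{cor:moments} concerns approximate best responses, so it does not conflict with Feffer's finding that exact play can require infinitely many moments. The proof of Theorem \ref{thm:robust} uses compactness and gives no rate. I leave open how $\ep$ depends on $\eta$, and which restrictions short of single crossing restore uniqueness among asymmetric sellers.

\appendix

\section{Proofs from Section \ref{sub:sym}}

Assumption \ref{as:reg}(a) gives $u\le L$. For types with $\beta(\theta)>0$, it also gives
\[(\beta(\theta)-s)/L\le u(s,\theta)\le L(\beta(\theta)-s)\qquad\text{for } s\le\beta(\theta).\]
Code abstention as the score $-1$, with profit zero. Let $\chi_i$ indicate that $i$ wins. In any profile without loss-making bids, independence gives
\begin{equation}\label{eq:chain}
\E[\chi_iu(S_i,\theta_i)]\le\E[\mathbb I_{\{S_i=\max_jS_j\}}u(S_i,\theta_i)]=\E[W_i(S_i)u(S_i,\theta_i)]\le\E V_i(\theta_i).
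\end{equation}
If the two ends are equal for every $i$, then almost surely:
\begin{enumerate}[(E1)]
\item $W_i(S_i)u(S_i,\theta_i)=V_i(\theta_i)$ for every $i$;
\item no two sellers with strictly positive profit tie for the highest score.
\end{enumerate}
A seller restricted to the grid $\{1/n,\dots,1\}$ can secure $V_i(\theta)-L/n$ even if he loses all ties. He bids the first grid point strictly above an optimal score, and abstains if that is unprofitable or if $V_i(\theta)=0$. So in every equilibrium the ends of \eqref{eq:chain} are equal, and (E1) and (E2) hold.

\begin{lemma}\label{lem:structure}
Under Assumption \ref{as:reg}(a), a profile without loss-making bids that satisfies (E1) and (E2) has the properties in Proposition \ref{prop:sym}. It is an equilibrium under every tie-breaking rule.
\end{lemma}

\begin{proof}
\emph{Step 1: scores below $\lo$ never win.} Suppose $W_i(s)>0$ for some $s\in[0,\lo)$. Then $V_i\ge c:=W_i(s)(\lo-s)/L>0$ almost surely, so seller $i$ bids at most $\beta(\theta_i)-c/L$. With positive probability this is below $\lo-c/(2L)$. Hence all the $H_k$ are positive at some score below $\lo$, and there is $c'>0$ with $V_k\ge c'$ almost surely for every $k$.

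By (E1), nobody abstains and $W_k(S_k)\ge c'/L$ almost surely. Let $b_k$ be the lowest point in the support of $S_k$. Right-continuity gives $W_k(b_k)>0$, so $H_j(b_k)>0$ for all $j\ne k$. Thus the $b_k$ coincide and every seller has an atom there. This contradicts (E2).

It follows that inactive types have $V_i=0$. Since nobody bids above his break-even score, every $H_k$ is positive on $(\lo,1]$. For $a>\lo$, bidding $(a+\lo)/2$ shows that
\begin{equation}\label{eq:floor}
\beta(\theta)\ge a\quad\Longrightarrow\quad V_i(\theta)\ge W_i\Bigl(\frac{a+\lo}2\Bigr)\frac{a-\lo}{2L}>0.
\end{equation}
In particular, active types bid in $[\lo,\beta(\theta))$, with positive profit and a positive value of $W_i$.

\emph{Step 2: there are no atoms above $\lo$.} Suppose $i$ has an atom at $a>\lo$, and let $j\ne i$. By (E2), $j$ has no atom at $a$. There is $\delta>0$ with $W_j(x)\le(1-\delta)W_j(a)$ for all $x<a$. By \eqref{eq:floor}, the types of $j$ who bid $x$ near $a$ have $u(x,\theta)\ge c$ for a fixed $c>0$. For them, $u(a,\theta)\ge(1-L(a-x)/c)\,u(x,\theta)$. If $0<a-x<c\delta/L$, then $a$ is strictly better than $x$, contrary to (E1).

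So no opponent of $i$ bids in some interval $(a',a]$. Then $W_i(a')=W_i(a)>0$, and $a$ is not optimal for any active type of $i$, a contradiction. Each $H_i$ is therefore continuous on $[\lo,1]$.

\emph{Step 3: symmetry.} Record inactive types as bidding $\lo$, and let $\nu_i$ be the resulting law of $i$'s score. Its distribution function on $[\lo,1]$ is $H_i$. Fix $i\ne j$ and $\lambda>1$, and let $T=\{s\in[\lo,1]:H_i(s)>\lambda H_j(s)\}$.

Draw one type $\theta$ and let him bid $x$ as seller $i$ and $y$ as seller $j$. If he is inactive, then $x=y=\lo$. Suppose he is active and $x\in T$. We have $W_j=CH_i$ and $W_i=CH_j$ with $C=\prod_{k\ne i,j}H_k$, and $C(x)>0$. Therefore
\[W_j(y)u(y,\theta)\ge W_j(x)u(x,\theta)>\lambda W_i(x)u(x,\theta)\ge\lambda W_i(y)u(y,\theta),\]
so $y\in T$. Hence $\nu_j(T)\ge\nu_i(T)$, and \eqref{eq:level} forces both to be zero.

If $T$ had a point $s$, both $H_i$ and $H_j$ would be constant from $s$ to the right endpoint of its component, where $H_i=\lambda H_j$. This contradicts $s\in T$. So $T$ is empty for all $\lambda>1$ and all $i\ne j$, and the $H_i$ agree on $[\lo,1]$.

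\emph{Step 4.} Clearly $H(\lo)\ge\alpha$. If the inequality were strict, all sellers would be active and tie at $\lo$ with positive probability, contrary to (E2). So active types bid above $\lo$, where ties have probability zero, and they earn $V_i$ under any tie-breaking rule. Inactive types earn $V_i=0$. The profile is therefore an equilibrium.
\end{proof}

Let $\mathcal U\subset C[0,1]$ be the set of functions satisfying Assumption \ref{as:reg}(a). It is compact by the Arzel\`a--Ascoli theorem.

\begin{lemma}\label{lem:limit}
For each $i$, let $g_i^n\to g$ weakly on $\mathcal U$, and let $\ep_n\to0$. Take an $\ep_n$-equilibrium of the auction with independent types drawn from $g_1^n,\dots,g_N^n$, where the contract may be withheld after a tie. Along a subsequence, the laws of $(\theta_i,S_i)$ converge weakly to those of an equilibrium at $g$.
\end{lemma}

\begin{proof}
The joint laws of $(\theta_i,S_i,\chi_i)_{i\le N}$ live on a compact metric space, so a subsequence converges. In the limit, the pairs $(\theta_i,S_i)$ are independent and each $\theta_i$ has law $g$, so they define a strategy profile. The following conditions are closed and pass to the limit: $u(S_i,\theta_i)\ge0$; $\sum_i\chi_i\le1$; and $\chi_i=1$ only if $S_i=\max_jS_j$. Expected profits $\E[\chi_iu(S_i,\theta_i)]$ converge.

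We have $W_i^n(s)\to W_i(s)$ on a dense set of scores, and $W_i$ is right-continuous. Hence $\liminf_nV_i^n\ge V_i$ pointwise. The $V_i^n$ are bounded and $1$-Lipschitz on $\mathcal U$, so along a further subsequence they converge uniformly. This gives $\liminf_n\int V_i^n\,dg_i^n\ge\int V_i\,dg$. The ends of \eqref{eq:chain} are thus equal in the limit, and Lemma \ref{lem:structure} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
By Lemma \ref{lem:structure}, only existence remains. Take finitely supported $g^n\to g$. Consider the finite game in which each type abstains or bids a point of $\{1/n,\dots,1\}$ with nonnegative profit, and tied sellers all lose. It has an equilibrium by Nash's theorem. By the observation after (E2), this is an $(L/n)$-equilibrium when all scores are allowed. Now apply Lemma \ref{lem:limit}.
\end{proof}

\section{Proofs from Section \ref{sub:two}}

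Let $\nu$ and $\hat\nu$ be the laws of $S$ and $\hat S$, with inactive types recorded at $\lo$. Put $z=1/W$ on $(\lo,1]$. For an active type, put $f_\theta=u(\cdot,\theta)/V(\theta)$. Then
\begin{equation}\label{eq:env}
z\ge f_\theta,\quad\text{with equality exactly at the optimal scores of }\theta.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
Let $\lo<x<y$, with $y$ optimal for an active type $\theta$. Then
\[W(y)u(y,\theta)\ge W(x)u(x,\theta)\ge W(x)\bigl(u(y,\theta)+(y-x)/L\bigr).\]
Since $0<u(y,\theta)\le L$,
\begin{equation}\label{eq:density}
W(y)-W(x)\ge W(x)(y-x)/L^2.
\end{equation}
By continuity, this holds for every $y>x$ in the support of $\nu$. If some $x\in(\lo,\hi)$ were outside the support, the next support point $y$ above it would have $W(y)=W(x)$, violating \eqref{eq:density}. So optimal scores are dense in $[\lo,\hi]$, and \eqref{eq:density} gives the lower bound in (a) with $h=W(a_0)/((N-1)L^2)$.

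Consider the active types with an optimal score in $[a_0,\hi]$. By \eqref{eq:floor}, their payoffs are at least some $c>0$. With $K=L/c$, each of their functions $f_\theta$ is $K$-Lipschitz and $f_\theta+Ks^2/2$ is convex. By \eqref{eq:env}, the supremum of these $f_\theta$ agrees with $z$ on a dense subset of $[a_0,\hi]$, and hence on all of it. So $z$ is Lipschitz there, which completes (a), and $\varphi=z+Ks^2/2$ is convex and Lipschitz. Let $\kappa$ be the measure $\varphi''$ on $(a_0,\hi)$, which is finite.

For (b), let $p$ be a subgradient of $f_\theta+Ks^2/2$ at $y$. By \eqref{eq:env}, it is also a subgradient of $\varphi$ at $y$. Therefore
\[0\le z(x)-f_\theta(x)\le\varphi(x)-\varphi(y)-p(x-y)\le|x-y|\,\kappa(J).\]
The claim follows because $W(x)u(x,\theta)/V(\theta)=1-W(x)(z(x)-f_\theta(x))$ and $W\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let $\mu=\lambda^{1/(N-1)}$ and $T=\{H>\mu\hat H\}$. Since $H(\lo)=\hat H(\lo)$, the set $T$ omits $\lo$ and equals $\{R>\lambda\}$. By \eqref{eq:rp}, $\hat S\in T$ implies $S\in T$. By \eqref{eq:level}, the probability in question is
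\[\nu(T)-\hat\nu(T)=(\mu-1)\hat\nu(T)\le\lambda-1.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:touch}]
Suppose $R>1$ on $(a,b]\subset(\lo,\hi)$. Take $h$ and $\kappa$ from Lemma \ref{lem:reg}, applied to $H$ with some $a_0<a$. Because $\kappa$ is finite, we can move $b$ toward $a$ until $\kappa((a,b])<h/16$. For $x\in[a,b]$, define
\[m(x)=\min_{t\in[x,b]}\,(R(t)-1).\]
This function is continuous, nondecreasing, positive on $(a,b]$ and zero at $a$. Choose $x_0>a$ so close to $a$ that $\ep:=m(x_0)\le1$ and $x_0+\ell<b$, where $\ell:=2\ep/h$.

I claim that for $x\in(a,x_0]$ and $x'=\max\{a,x-\ell\}$,
\begin{equation}\label{eq:step}
m(x')\ge m(x)-4\ell\,\kappa((x',x+\ell]).
\end{equation}
Take any $\lambda$ with $1<\lambda<1+m(x)$. The event $S\in[x,x+\ell]$ has probability at least $h\ell=2\ep>\lambda-1$, and on it $R(S)>\lambda$. By Lemma \ref{lem:cross}, $R(\hat S)>\lambda$ on a part of this event with positive probability. By \eqref{eq:rp}, there is thus an active type $\theta$ with an optimal score $y\in[x,x+\ell]$ against $W$ and with $V(\theta)>\lambda\hat V(\theta)$.

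For $t\in[x',x)$, we have $\hat V(\theta)\ge\hat W(t)u(t,\theta)$ and $u(t,\theta)>0$. Lemma \ref{lem:reg}(b) then gives
\[R(t)\ge\frac{W(t)u(t,\theta)}{\hat V(\theta)}\ge\lambda\,\frac{W(t)u(t,\theta)}{V(\theta)}\ge\lambda\bigl(1-2\ell\,\kappa((x',x+\ell])\bigr).\]
Since $\lambda\le2$, letting $\lambda\uparrow1+m(x)$ proves \eqref{eq:step}.

Now set $x_{k+1}=\max\{a,x_k-\ell\}$, which reaches $a$ in finitely many steps. The intervals $(x_{k+1},x_k+\ell]$ lie in $(a,b]$ and cover each point at most twice. Summing \eqref{eq:step},
\[0=m(a)\ge\ep-8\ell\,\kappa((a,b])=\ep\Bigl(1-\frac{16\,\kappa((a,b])}{h}\Bigr)>0,\]
a contradiction.

The argument used only continuity of $R$, inequality \eqref{eq:rp}, Lemma \ref{lem:cross}, Lemma \ref{lem:reg}(b) and the lower bound on the probability of an interval. None of these depends on the orientation of the score axis. The reflected argument, with $a_0<b$, therefore handles $[b,a)$.
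\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
On $[\hi,1]$, the ratio $R=1/\hat W$ is nonincreasing. So $R>1$ somewhere in $(\lo,\hi]$. If $R\le1$ elsewhere in that interval, continuity would produce a point $a$ and an interval ruled out by Lemma \ref{lem:touch}. Hence $R>1$ on all of $(\lo,\hi]$. Define
\[\rho=\min_{y\in[\hi,1]}\frac{1+(y-\hi)/L^2}{\hat W(y)}.\]
The minimand is continuous, exceeds one everywhere, and equals $R(\hi)$ at $\hi$. So $1<\rho\le R(\hi)$. A type with $\hat S\ge\hi$ can win for sure against $W$ by bidding $\hi$. Hence
\begin{equation}\label{eq:top}
\hat S\ge\hi\quad\Longrightarrow\quad V(\theta)\ge u(\hi,\theta)\ge u(\hat S,\theta)\Bigl(1+\frac{\hat S-\hi}{L^2}\Bigr)\ge\rho\hat V(\theta).
\end{equation}

Suppose $R<\rho$ somewhere in $(\lo,\hi]$. Choose $\lambda\in(1,\rho)$ such that $U=\{s\in(\lo,\hi]:R(s)<\lambda\}$ is nonempty. This set is open because $R(\hi)\ge\rho$. If $S\in U$, then $V(\theta)<\lambda\hat V(\theta)$ by \eqref{eq:rp}. So $\hat S<\hi$ by \eqref{eq:top}, and $R(\hat S)<\lambda$ by \eqref{eq:rp}. Thus $\hat S\in U$, and $\nu(U)\le\hat\nu(U)$.

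On the other hand, let $\mu=\lambda^{1/(N-1)}$. Each component $(a,b)$ of $U$ has $H(b)=\mu\hat H(b)$ and $H(a)\le\mu\hat H(a)$. So $\nu(U)\ge\mu\hat\nu(U)\ge\mu\,\nu(U)$. This is impossible, since $\nu(U)>0$ by Lemma \ref{lem:reg}(a).

Hence $R\ge\rho$ on $(\lo,\hi]$. For active types, $V\ge\rho\hat V$ follows from \eqref{eq:rp} when $\hat S\le\hi$ and from \eqref{eq:top} otherwise. Inactive types earn zero in both equilibria.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
By Proposition \ref{prop:sym}, it is enough to rule out two equilibria with $H>\hat H$ somewhere. Take $\rho$ from Proposition \ref{prop:gap}. If $\alpha>0$, then $R(s)\to1$ as $s\downarrow\lo$, a contradiction. So let $\alpha=0$, in which case Assumption \ref{as:bottom}(b) holds.

Fix $\gamma>1$ with $\gamma^3<\rho$. Marginal profits are equicontinuous and at least $1/L$ in absolute value. So there is an interval $I=(\lo,\lo+\delta)$, inside both score supports, and for each type a number $\sigma(\theta)>0$, with
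\[\sigma(\theta)\le-u_s(s,\theta)\le\gamma\sigma(\theta)\qquad\text{for }s\in I.\]
For active types, put $k=\sigma/V$ and $\hat k=\sigma/\hat V$. Then $k\le\hat k/\rho$ almost surely. If $\theta$ and $\theta'$ have optimal scores $x<y$ in $I$ against $W$, then \eqref{eq:env} gives
\begin{equation}\label{eq:mono}
k(\theta')\le\frac{z(x)-z(y)}{y-x}\le\gamma k(\theta).
\end{equation}
The same holds in the other equilibrium with $\hat k$.

Let $b$ and $\hat b$ be the quantile functions of $H$ and $\hat H$. By Lemma \ref{lem:reg}(a), they are locally Lipschitz on $(0,1)$, with locally Lipschitz inverses, and they tend to $\lo$ at $0$. The variables $H(S)$ and $\hat H(\hat S)$ are uniform on $[0,1]$. Choose $t_0>0$ so small that $b(t_0),\hat b(t_0)\in I$ and that $H(S)<t_0$ implies $\hat S\in I$. This is possible because $H(S)<t_0$ gives $V(\theta)\le Lt_0^{N-1}$, which for small $t_0$ forces $\beta(\theta)<\lo+\delta$ by \eqref{eq:floor}.

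For almost every $t<t_0$, the score $b(t)$ is optimal for some active type $\theta_t$, and $z$ is differentiable there. By \eqref{eq:env}, $z$ and $f_{\theta_t}$ then have the same derivative at $b(t)$. Since $z(b(t))=t^{1-N}$,
\[D(t):=\frac{N-1}{t^Nb'(t)}=-z'(b(t))\in[k(\theta_t),\gamma k(\theta_t)].\]
Define $\hat D(r)$ and $\hat\theta_r$ in the same way for almost every $r<t_0$.

Take such $r<t$. The event $\{H(S)<t,\ \hat H(\hat S)>r\}$ has probability at least $t-r>0$. So some type $\theta$ with $k(\theta)\le\hat k(\theta)/\rho$ has optimal scores $S<b(t)$ and $\hat S>\hat b(r)$, both in $I$. Applying \eqref{eq:mono} once in each equilibrium,
\[D(t)\le\gamma k(\theta_t)\le\gamma^2k(\theta)\le\frac{\gamma^2}{\rho}\hat k(\theta)\le\frac{\gamma^3}{\rho}\hat k(\hat\theta_r)\le\frac{\gamma^3}{\rho}\hat D(r).\]
That is, $r^N\hat b'(r)\le(\gamma^3/\rho)\,t^Nb'(t)$. Average over $r\in(t-\ep,t)$ and let $\ep\to0$. This gives $\hat b'(t)\le(\gamma^3/\rho)\,b'(t)$ for almost every $t<t_0$. Integrating from $0$,
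\[\hat b(t_0)-\lo\le\frac{\gamma^3}{\rho}\bigl(b(t_0)-\lo\bigr)<b(t_0)-\lo.\]
But $H>\hat H$ on $I$ implies $b(t_0)<\hat b(t_0)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pure}]
For fixed $\omega$, the function $f\mapsto\max_sW_g(s)\max\{\pi(s,\omega)-f,0\}$ is convex. If $s$ is optimal for the active type $(\omega,f)$, then $-W_g(s)$ is a subgradient at $f$. The subgradient is unique for all but countably many $f$. An active type's optimal scores lie in $[\lo,\hi]$, where $W_g$ is strictly increasing by Lemma \ref{lem:reg}(a). So almost every active type has exactly one optimal score against $W_g$.
\end{proof}

\section{Proofs from Section \ref{sub:sharp}}

Part (b) of Theorem \ref{thm:sharp} was proved in the text.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
I construct two score distributions and then find types for which both are equilibria. Let
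\[\lambda_k=k^{-1/\tau},\qquad d_k=\frac14\sum_{j\ge k}\lambda_j\qquad(k\ge k_0).\]
The series converges because $\tau<1$. Take $k_0$ large enough that $d_{k_0}\le1/4$. Define a nondecreasing function $r$ on $[0,1/2]$ by $r(0)=0$, $r(d_k)=\lambda_k$, and $r=\lambda_{k_0}$ above $d_{k_0}$. On each $[d_{k+1},d_k]$, interpolate with an affinely rescaled copy of $3x^2-2x^3$.

This interval has length $\lambda_k/4$, and $\lambda_k-\lambda_{k+1}\le\lambda_k^{1+\tau}/\tau$. So on it $|r'|\le C\lambda_k^{\tau}$ and $|r''|\le C\lambda_k^{\tau-1}$, where $C$ depends only on $\tau$. Thus $r'$ is $\tau$-H\"older on each interval, uniformly in $k$. It vanishes at every $d_k$ and tends to zero at $0$, so it is $\tau$-H\"older on $[0,1/2]$.

For $s\in[0,1]$, put
\[d(s)=\min\{s,1-s\},\qquad R(s)=1+r(d(s)),\qquad \hat H(s)=\frac{1+s}2,\qquad H=R\hat H.\]
For large $k_0$ we have $H'\ge1/4$. Both $H$ and $\hat H$ rise from $1/2$ to $1$. For each $k\ge k_0$, let type $k$ have profit
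\[u(s,k)=\min\Bigl\{\frac1{\hat H(s)},\ \frac{1+\lambda_k}{H(s)}\Bigr\}.\]
The two branches meet only where $R=1+\lambda_k$. There $R'=0$, so their derivatives agree. Marginal profits are therefore negative, bounded away from zero and infinity, and uniformly $\tau$-H\"older. At $s=1$ every profit function has value $1$ and slope $-1/2$. Extend them linearly to $[0,3]$, a range that can be rescaled to $[0,1]$.\footnote{These profits come from a scoring rule. Let $Q=\{1\}\cup\{1+\lambda_k:k\ge k_0\}$ and $P(s,q)=q+\min\{1/\hat H(s),q/H(s)\}$, extended linearly in the same way. Type $k$ has cost $q$ for $q\le1+\lambda_k$ and a prohibitive cost for higher qualities.}

Give probability $1/2$ to a type with linear, negative profit. Give probability $1/2-d_{k_0+1}$ to type $k_0$ and $d_k-d_{k+1}$ to each type $k>k_0$. Types $k_0,\dots,k$ then have total mass $1/2-d_{k+1}$.

Against $\hat H$, type $k$ earns $\min\{1,(1+\lambda_k)/R\}$. Every score with $d\le d_k$ is optimal for him, and every score in $[0,1]$ is optimal for type $k_0$. Let type $k_0$ bid uniformly on $\{d>d_{k_0+1}\}$, and let each $k>k_0$ bid uniformly on $\{d_{k+1}<d\le d_k\}$. This generates $\hat H$.

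Against $H$, type $k$ earns $\min\{R,1+\lambda_k\}$, so every score with $d\ge d_k$ is optimal for him. Under $H$, this set has mass
\[(1+\lambda_k)\Bigl(\frac12-d_k\Bigr)\ge\frac12-d_k+\frac{\lambda_k}4=\frac12-d_{k+1}.\]
Assign the types $k_0,k_0+1,\dots$ in order to the mass of $H$ on $(0,1)$, working outward from $s=1/2$. By the inequality, each type receives only optimal scores. So $H$ is also an equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
\emph{The distributions.} Let $\rho=3/2$. Define smooth nondecreasing functions $A_1,A_2,B_1,B_2$ on $[0,14]$, all starting at $1$, from the word
\[A_1A_2B_1B_2\quad A_1A_2B_1B_2\quad A_1B_1\quad A_2A_1B_2B_1.\]
On $[k-1,k]$, the function named by the $k$th letter rises smoothly to $\rho$ times its previous value, and the others stay constant. Then $1\le A_i/B_i\le\rho$, with $A_i=B_i$ at both endpoints. I claim that for $i\ne j$,
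\begin{equation}\label{eq:slack}
\int_{\{A_j>B_j\}}dB_i<\int_{\{A_j=\rho B_j\}}dA_i.
\end{equation}
For $i=1$, the left side collects the first two rises of $B_1$ and equals $(\rho-1)(1+\rho)$. The right side collects the fourth rise of $A_1$ and equals $(\rho-1)\rho^3$. For $i=2$, the left side collects the third rise of $B_2$ and equals $(\rho-1)\rho^2$. The right side collects the first two rises of $A_2$ and equals $(\rho-1)(1+\rho)$. The claim follows from $\rho^2<1+\rho<\rho^3$.

Multiply all four functions by $e^{\ep x}$. Their derivatives become positive, the sets in \eqref{eq:slack} are unchanged, and the inequalities persist for small $\ep>0$. Then divide $A_i$ and $B_i$ by their common value at $14$, which also preserves \eqref{eq:slack}. Let $\alpha_i=A_i(0)=B_i(0)\in(0,1)$, and choose $\pi_i$ strictly between the two sides of \eqref{eq:slack}.

\emph{The types.} For now, let scores be $x\in[0,14]$. Seller $i$ has an inactive type with probability $\alpha_i$. With probability $\pi_i$ he has type $b$, with profit $1/B_j(x)$. With the remaining probability he has type $a$, with profit $1/A_j(x)$.

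Suppose $H_j=B_j$. Type $b$ is then indifferent among all scores, and the optimal scores of type $a$ are $\{A_j=B_j\}$. By the choice of $\pi_i$, type $b$ can supply all the mass that $dB_i$ puts on $\{A_j>B_j\}$. The two types share the rest. So seller $i$ can best respond with $H_i=B_i$.

Suppose instead that $H_j=A_j$. Type $a$ is then indifferent among all scores, and the optimal scores of type $b$ are $\{A_j=\rho B_j\}$. This set has mass greater than $\pi_i$ under $dA_i$, so it can hold all of type $b$. So seller $i$ can best respond with $H_i=A_i$. Both $(A_1,A_2)$ and $(B_1,B_2)$ are therefore equilibria, and $A_1A_2\ne B_1B_2$.

\emph{The scoring rule.} Relabel scores by $s=\delta(e^{Kx}-1)$. Each of the four profit functions $f$ has $f'<0$, and its second derivative in $s$ has the sign of $f''-Kf'$. For large $K$, all four are convex in $s$. Extend them linearly to $s\in[0,1]$, with $\delta>0$ small enough that they are negative at $1$. The added scores are worse than the old top score, which already wins for sure. Give the inactive types a decreasing, linear, negative profit. Multiply all profits by a small constant so that their slopes lie in $[-1,-q_0]$ for some $q_0>0$. None of these steps affects the two equilibria.

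Let $Q=[q_0,1]$ and $\Phi=M-p/q$, so that $P(s,q)=q(M-s)$. Give the type with profit $f$ the cost function
\[c(q)=\max_{s\in[0,1]}\{q(M-s)-f(s)\}.\]
It is convex, and it is positive and increasing when $M$ is large. We have $P(s,q)-c(q)\le f(s)$ for all $q$, with equality at $q=-f'(s)$ because $f$ is convex. So this type's profit function is $f$. Assumption \ref{as:reg} and both parts of Assumption \ref{as:bottom} hold for each seller.
\end{proof}

\section{Proofs from Section \ref{sec:coarse}}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
First, $\mathcal G$ is weakly compact. Assumption \ref{as:reg}(b) and the fixed modulus of continuity define closed subsets of $\mathcal U$. The condition $\alpha\ge\alpha_0$ is also closed. Indeed, $\beta$ is continuous on $\mathcal U$, and if laws on $[0,1]$ each put mass at least $\alpha_0$ on their lowest support point, then so does any weak limit.

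Suppose the theorem fails for some $\eta$. Then there are counterexamples $(g^n,g_1^n,\dots,g_N^n)$ with $\ep=1/n$. Pass to a subsequence with $g^n\to g\in\mathcal G$, so that also $g_i^n\to g$. By Lemma \ref{lem:limit} and Theorem \ref{thm:unique}, along a further subsequence each $W_i^n$ converges weakly, as a distribution function, to $W_g$. The same argument applied to exact equilibria at $g^n$ gives $W_{g^n}\to W_g$ along a further subsequence. The L\'evy distance between $W_i^n$ and $W_{g^n}$ thus tends to zero for every $i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:moments}]
Take $\ep$ from Theorem \ref{thm:robust} for the tolerance $\eta'=\eta/(6L)$. Partition $\mathcal U$ into finitely many Borel sets of diameter less than $\ep$, and let the moments be their probabilities. Two distributions $g,g'\in\mathcal G$ with the same moments are within Prokhorov distance $\ep$. Hence $W_g(s+\eta')\ge W_{g'}(s)-\eta'$ for all $s$.

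Fix one consistent $g'$, and let $s$ attain the best-response payoff $V_{g'}(\theta)$ against $W_{g'}$. Let type $\theta$ bid $s+2\eta'$ if this is feasible and profitable, and abstain otherwise. Against any equilibrium of any consistent $g$, that bid wins with probability at least $W_{g'}(s)-\eta'$ and lowers his profit from winning by at most $2L\eta'$. If he abstains, then $V_{g'}(\theta)\le2L\eta'$. In both cases he earns at least $V_{g'}(\theta)-3L\eta'$.

The same argument with $g$ and $g'$ exchanged gives $V_{g'}(\theta)\ge V_g(\theta)-3L\eta'$. His loss relative to $V_g(\theta)$ is therefore at most $6L\eta'=\eta$.
\end{proof}

\end{document}
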